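# Uniform Convergence of Chaotic Multilevel Relaxation under Local Synchronization within Each Level

Claude

*Autonomous unpublished manuscript*

## 1 Preface

This paper treats multigrid as a chaotic iteration. Every node of every grid is a separate subproblem, and the relaxations of different grids may be interleaved one node at a time. We first describe the algorithm and then estimate its rate under abstract assumptions. Finally we verify these assumptions for linear finite elements on regularly refined meshes, for symmetric coercive second order systems with piecewise Lipschitz coefficients.

The order is restricted only among nodes of the same level. Each node counts its relaxations in batches of at most $q$, and the counts of two such nodes may differ by about $p$ for each mesh width between them. Handshakes between neighbours are enough to enforce this. Different levels may run at arbitrary and changing relative speeds. We prove two estimates.

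1. With current residuals, and relaxation parameters in a fixed compact subset of $(0,2)$, any section of the iteration in which every node is relaxed multiplies the squared energy error by at most $1-c/(pq)$.
2. With outdated residuals and a damping factor $\theta\le c/\sqrt{pq}$, the energy error after $n$ rounds is at most $Ce^{-c\theta n}$ times the initial one. The delays may be unbounded. Each node must start reading after its own last correction, and a reading may pick up at most $q$ concurrent corrections from any one node.

The constants do not depend on the mesh size, the numbers of levels and subproblems, the lengths of the sections, or the delays.

Our starting point is the work of Huang [11], in the framework of [4], [19]. For an arbitrary order, and without delays, it gives the factor $1-(1-\sigma)^{m-1}$ per section. This is independent of the length of the section, but tends to one exponentially in the number $m$ of subproblems. Further estimates for unrestricted products are given in [10]. The classical multilevel estimates [9], [13], [19] are uniform in the mesh, but deteriorate when subproblems are repeated many times in a sweep. The classical theory of arbitrary delays [6] allows more general readings than ours and requires a contraction in a weighted maximum norm. The rates of [2], [5] for positive definite systems assume a random order and bounded delays. Adaptive multilevel relaxation goes back to [15]. Asynchronous two-level and multigrid methods, which differ in detail from ours, were found experimentally to be scalable in [8], [18], and the survey [1] names a convergence theory for asynchronous multigrid as an open challenge.

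The main tool is Lemma 3.7, which bounds the variation in time of all nodal residuals at once. Displacements were bounded by sums of squared steps in [16], and a path inequality is used to control delayed gradients in [20]. Here the bound has to be uniform in the mesh while each node is observed at its own times.

## 2 Description of the Algorithm

Let $V$ be a finite dimensional real Hilbert space with inner product $(\cdot,\cdot)$ and norm $\|\cdot\|$. Let $a(\cdot,\cdot)$ be a second inner product, with norm $\|\cdot\|_A$. We seek $u\in V$ such that

$$a(u,v)=(f,v),\qquad v\in V. \tag{2.1}$$

Let $V_0\subset\dots\subset V_J=V$, and let $\{\phi_\alpha:\alpha\in\mathcal N_j\}$ be a basis of $V_j$ with $\|\phi_\alpha\|_A=1$. The elements of the disjoint union $\mathcal N=\bigcup_j\mathcal N_j$ are called *nodes*. A node $\alpha\in\mathcal N_j$ has level $|\alpha|=j$ and a position $z_\alpha\in\mathbb R^d$. We use the decomposition $V=\sum_{\alpha\in\mathcal N}\operatorname{span}\phi_\alpha$ and put

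$$G_{\alpha\beta}=a(\phi_\alpha,\phi_\beta),\qquad \rho(\alpha,\beta)=2^{\min(|\alpha|,|\beta|)}|z_\alpha-z_\beta|.$$

For iterates $u^t$, the error and the nodal residuals are

$$E^t=u-u^t,\qquad r_\alpha(t)=a(E^t,\phi_\alpha)=(f,\phi_\alpha)-a(u^t,\phi_\alpha).$$

**Algorithm M.** Choose $u^0\in V$ and $0<\theta\le1$. At step $t=0,1,\dots$, a nonempty set $S_t$ of nodes of one level is relaxed:

$$u^{t+1}=u^t+\sum_{\alpha\in S_t}\delta_{t,\alpha}\phi_\alpha,\qquad \delta_t=\theta R_tg_t. \tag{2.2}$$

The matrix $R_t$ is an inexact solver, and $g_t=(g_{t,\alpha})_{\alpha\in S_t}$ contains the residuals available to these nodes. Every node is relaxed infinitely often. We impose three conditions, with a number $b\ge1$ and integers $p,q\ge1$.

**(R) Solvers.** Let $G_t$ be the principal submatrix of $G$ on $S_t$. For all vectors $g$,

$$|R_tg|\le b|g|,\qquad 2g\cdot R_tg-R_tg\cdot G_tR_tg\ge b^{-1}|g|^2.$$

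For a single node, $R_t$ is a relaxation parameter $\omega$, and the second inequality reads $\omega(2-\omega)\ge b^{-1}$.

**(S) Synchronization.** The relaxations of each node can be grouped into consecutive nonempty batches of at most $q$ relaxations with the following property. If $n_\alpha(t)$ counts the batches of $\alpha$ begun before step $t$, then

$$|n_\alpha(t)-n_\beta(t)|\le p\,(1+\rho(\alpha,\beta))\qquad\text{whenever }|\alpha|=|\beta|.$$

Nothing is required of nodes on different levels.

**(D) Delays.** For $\alpha\in S_t$ there is a reading time $0\le s_{t,\alpha}\le t$, greater than the index of every earlier step that relaxed $\alpha$, such that

$$g_{t,\alpha}=r_\alpha(s_{t,\alpha})-\sum_{(\tau,\beta)\in O_{t,\alpha}}G_{\alpha\beta}\,\delta_{\tau,\beta}.$$

Here $O_{t,\alpha}$ is any set of pairs with $s_{t,\alpha}\le\tau<t$ and $\beta\in S_\tau$ that contains at most $q$ pairs for each $\beta$.

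Thus a node sees all corrections made before it starts reading and possibly some later ones. Its data need not come from any single iterate, and $t-s_{t,\alpha}$ is unrestricted. We speak of *current residuals* if $s_{t,\alpha}=t$ throughout.

A section of steps $T\le t<T'$ is a *round* if every node $\alpha$ has a relaxation in it with $s_{t,\alpha}\ge T$. With current residuals this means that every node is relaxed. In general, two relaxations of every node suffice.

Delays call for damping. If all nodes read the same iterate and each is relaxed once with $R_t=I$, we obtain the additive multilevel iteration, which converges only when $\theta\lambda_{\max}(G)<2$.

## 3 Abstract Results

We make the following assumptions on the decomposition.

**(A1)** A ball of radius $2^{-j}$ contains at most $C$ nodes of level $j$. For each $\alpha$ and $j\ge|\alpha|$ there is a designated node $\alpha^j\in\mathcal N_j$ with the same position, and $\alpha^{|\alpha|}=\alpha$. Moreover,

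$$\Big\|\sum_{\alpha\in\mathcal N_j}c_\alpha\phi_\alpha\Big\|^2\simeq4^{-j}\sum_\alpha c_\alpha^2,\qquad \phi_\beta=\sum_{\alpha\in\mathcal N_{|\beta|+1}}\pi_{\beta\alpha}\phi_\alpha\quad(|\beta|<J),$$

where $|\pi_{\beta\alpha}|\le C$, and $\pi_{\beta\alpha}=0$ if $\rho(\alpha,\beta)>C$.

**(A2)** We have $G_{\alpha\beta}=0$ if $\rho(\alpha,\beta)>C$, and $\sum_{\beta\in\mathcal N_l}G_{\alpha\beta}^2\le C2^{|\alpha|-l}$ for $l\ge|\alpha|$.

**(A3)** There are vectors $\psi_\lambda$, indexed by a set $\Lambda\subset\mathcal N$, such that $\{\psi_\lambda:|\lambda|\le k\}$ is a basis of $V_k$ for every $k$. The coordinates $x_\lambda(v)$ of $v\in V$ satisfy

$$\|v\|^2\simeq\sum_\lambda4^{-|\lambda|}x_\lambda(v)^2,\qquad \|v\|_A^2\simeq\sum_\lambda x_\lambda(v)^2.$$

**(A4)** In the expansion $\psi_\lambda=\sum_{|\alpha|=|\lambda|}\Psi_{\alpha\lambda}\phi_\alpha$ we have $|\Psi_{\alpha\lambda}|\le Ce^{-c\rho(\alpha,\lambda)}$. For $|\alpha|\ge|\lambda|$,

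$$|x_\lambda(\phi_\alpha)|\le C2^{-(|\alpha|-|\lambda|)(d/2+1)}e^{-c\rho(\alpha,\lambda)}.$$

The basis $\psi_\lambda$ is used only in the proofs. From now on, the positive constants $C,c,\varepsilon$ and those in $\simeq$ depend only on $d$, $b$ and the constants in (A1)–(A4). Any further dependence is shown by a subscript.

By (A1), for every $\varepsilon>0$,

$$\sum_{\beta\in\mathcal N_k}e^{-\varepsilon\rho(\alpha,\beta)}\le C_\varepsilon\max\{1,2^{d(k-|\alpha|)}\}. \tag{3.1}$$

For a linear functional $\ell$ on $V_l$,

$$\sum_{|\lambda|\le l}4^{|\lambda|-l}\ell(\psi_\lambda)^2\simeq\sum_{\beta\in\mathcal N_l}\ell(\phi_\beta)^2, \tag{3.2}$$

since both sides are equivalent to $4^{-l}\|\ell\|^2$. The matrix $A=(a(\psi_\lambda,\psi_\mu))=\Psi^TG\Psi$ has its spectrum in $[c,C]$ by (A3). Taking $\ell=a(v,\cdot)$ in (3.2) and summing over $l$ therefore gives

$$\sum_{\alpha\in\mathcal N}a(v,\phi_\alpha)^2\simeq\|v\|_A^2. \tag{3.3}$$

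We begin with some estimates for matrices. Put

$$D(\alpha,\beta)=\big||\alpha|-|\beta|\big|+\rho(\alpha,\beta).$$

Let $\bar D(\alpha,\beta)$ be the minimum of $\sum_iD(\alpha_{i-1},\alpha_i)$ over all chains of nodes from $\alpha$ to $\beta$. Then $\bar D$ satisfies the triangle inequality, and $\big||\alpha|-|\beta|\big|\le\bar D\le D$. A chain of length at most $L$ starting at $\alpha$ stays on levels at least $|\alpha|-L$. Hence $\bar D\le L$ implies $\rho\le L2^L$.

Write $|M|$ for the entrywise absolute value of a matrix and $\|M\|_2$ for its spectral norm. Call $M$ *local* if

$$\big\|\big(|M_{\alpha\beta}|e^{\varepsilon D(\alpha,\beta)}\big)\big\|_2\le C$$

for some constants $\varepsilon,C$. Call it *decaying* if this holds with $\bar D$ in place of $D$. We use three simple facts.

(a) Local matrices are decaying, and so are sums, products and transposes of decaying matrices.

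(b) Suppose that for each $k$ the rows of level $k$ in $M$ are taken from a matrix $M^{(k)}$, and that the $M^{(k)}$ are uniformly decaying. Then $M$ is decaying. Indeed, with the weight $e^{\varepsilon\bar D/2}$, the block of levels $(k,l)$ has norm at most $Ce^{-\varepsilon|k-l|/2}$. The same holds for columns.

(c) Let $M^L$ retain the entries of a decaying matrix $M$ with $\bar D\le L$. Then $\||M-M^L|\|_2\le Ce^{-\varepsilon L}$, and each row of $M^L$ has at most $C_L$ nonzero entries.

**Lemma 3.1** *Suppose that $U_{\beta\alpha}=0$ for $|\beta|<|\alpha|$, and that $\sum_\beta e^{4\varepsilon D(\alpha,\beta)}U_{\beta\alpha}^2\le C$ for every $\alpha$. Then $U$ is local. Moreover, $G$, $\Psi$ and $A$ are local.*

*Proof.* By the Cauchy–Schwarz inequality,

$$\Big(\sum_\alpha|U_{\beta\alpha}|e^{\varepsilon D(\alpha,\beta)}|c_\alpha|\Big)^2\le\sum_{|\alpha|\le|\beta|}e^{-2\varepsilon D(\alpha,\beta)}\ \sum_\alpha U_{\beta\alpha}^2e^{4\varepsilon D(\alpha,\beta)}c_\alpha^2.$$

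The first factor is bounded by (3.1). Summing over $\beta$ proves the first assertion. With small $\varepsilon$ it applies to $\Psi$ by (A4), and to the part $|\beta|\ge|\alpha|$ of the symmetric matrix $G$ by (A2). Finally,

$$D(\lambda,\mu)\le D(\lambda,\alpha)+D(\alpha,\beta)+D(\beta,\mu)$$

when $|\alpha|=|\lambda|$ and $|\beta|=|\mu|$. Hence $A=\Psi^TG\Psi$ is local. ∎

The next proof uses the weights of Combes and Thomas [7]. The decay of solutions of problems posed on the finer levels is the mechanism known from [12], [14].

**Lemma 3.2** *There is a matrix $F$ such that $F$, $H=FA$ and $H^{-1}$ are decaying, and*

$$F_{\lambda\mu}=0\quad(|\mu|>|\lambda|),\qquad H_{\lambda\mu}=0\quad(|\mu|<|\lambda|).$$

*Proof.* Let $\Pi_l$ be the coordinate projection onto level $l$, and let $\mathbf 1_\lambda$ be a unit coordinate vector. Let $B_{l,k}$ be the inverse of the principal submatrix of $A$ on levels $l,\dots,k$, extended by zero. Put $B_{k+1,k}=0$.

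Fix $k$ and $\lambda$ with $l=|\lambda|\le k$, and let $\Xi=\operatorname{diag}_\mu(e^{\eta D(\lambda,\mu)})$. For $|\mu|,|\mu'|\ge l$ we have

$$|D(\lambda,\mu)-D(\lambda,\mu')|\le D(\mu,\mu').$$

Also $|e^{\eta s}-1|\le(\eta/\varepsilon)e^{\varepsilon|s|}$ for $0<\eta\le\varepsilon$. Since $A$ is local, conjugation by $\Xi$ changes any principal submatrix on levels at least $l$ by at most $C\eta$ in norm. These submatrices have their spectra in $[c,C]$. For a small fixed $\eta$ we obtain

$$\|\Xi B_{l,k}\Xi^{-1}\|_2+\|\Xi B_{l+1,k}\Xi^{-1}\|_2+|\Xi A\mathbf 1_\lambda|\le C.$$

Let $U$ and $U'$ have the columns $B_{l,k}\mathbf 1_\lambda$ and $(I-B_{l+1,k}A)\mathbf 1_\lambda$, for all $\lambda$ with $l=|\lambda|\le k$. Both are local by Lemma 3.1. The rows of $I-AB_{l+1,k}$ on levels $l+1,\dots,k$ vanish, so

$$B_{l,k}-B_{l+1,k}=B_{l,k}(I-AB_{l+1,k})=B_{l,k}\Pi_l(I-AB_{l+1,k}).$$

Summation over $l$ gives $B_{0,k}=U(U')^T$. Thus $B_{0,k}$ is decaying, uniformly in $k$.

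The matrix $P_k=B_{0,k}A$ represents the $a$-orthogonal projection onto $V_k$. With $P_{-1}=0$, put

$$F=\sum_k\Pi_kB_{0,k},\qquad H=\sum_k\Pi_kP_k,\qquad K=\sum_k(I-P_{k-1})\Pi_k.$$

These matrices are decaying by (a) and (b). The zeros of $F$ are evident, and those of $H$ follow from $P_k\mathbf 1_\mu=\mathbf 1_\mu$ for $|\mu|\le k$. Since $I-P_{k-1}$ annihilates $V_{k-1}$,

$$KH=\sum_k(I-P_{k-1})\Pi_kP_k=\sum_k(P_k-P_{k-1})=I.\qquad∎$$

For a real function $y$ on $\{0,\dots,N\}$, define the seminorm

$$[y]=\max_{t_0<\dots<t_m}\Big(\sum_i|y(t_i)-y(t_{i-1})|^2\Big)^{1/2}.$$

For a family $y=(y_\lambda)$ put $[y]^2=\sum_\lambda[y_\lambda]^2$, so that each component has its own partition. The triangle inequality gives

$$[My]\le\||M|\|_2\,[y]. \tag{3.4}$$

We write $[y]_+$ for the seminorm obtained after appending a last time $\infty$ with $y(\infty)=0$. Then $[y]_+^2\le[y]^2+\max y^2\le3[y]^2+2y(0)^2$.

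Two nondecreasing sequences $t_n,t'_n$ in $\{0,\dots,N\}\cup\{\infty\}$ are *$m$-interlaced* if $t_n\le t'_{n+m}$ and $t'_n\le t_{n+m}$ for all $n$.

**Lemma 3.3** *For $m$-interlaced sequences,*

$$\sum_n|y(t_n)-y(t'_n)|^2\le m[y]_+^2.$$

*The function $Z(t)=\sum_nc_n(1_{\{t_n<t\}}-1_{\{t'_n<t\}})$ satisfies $[Z]^2\le4m\sum_nc_n^2$.*

*Proof.* As $n$ runs through one residue class modulo $m$, the intervals $(\min(t_n,t'_n),\max(t_n,t'_n)]$ are disjoint. This proves the first bound. The part of $Z$ belonging to one class equals $\pm c_n$ on these intervals and zero elsewhere. In any partition, each interval is entered and left at most once. The squared seminorm of this part is therefore at most $4\sum c_n^2$, summed over the class. Now add the $m$ parts and use the Cauchy–Schwarz inequality. ∎

**Lemma 3.4** *Let $0\le w(t)\le1$ for $0\le t<N$. Let $y=\sigma+\zeta$, where $\sigma(t+1)=\sigma(t)$ whenever $w(t)=0$. Then, for every $M\ge1$ and with $0/0=0$,*

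$$[y]^2\le24\Big(M\sum_t\frac{|\sigma(t+1)-\sigma(t)|^2}{w(t)}+\frac1M\sum_tw(t)y(t)^2+[\zeta]^2\Big).$$

*Proof.* Consider one interval $I=[s,t)$ of a partition. Let $a_I$ and $b_I$ be the two sums restricted to $I$, and let $z_I$ be the seminorm of $\zeta$ on $[s,t]$. Across a subinterval of total weight at most $2M$, the function $y$ changes by at most $(2Ma_I)^{1/2}+z_I$.

Suppose that $I$ has weight greater than $2M$. Its shortest initial piece of weight at least $M$ has weight at most $2M$, and it contains a time at which $y^2\le b_I/M$. Hence

$$|y(s)|\le(b_I/M)^{1/2}+(2Ma_I)^{1/2}+z_I.$$

A final piece gives the same bound for $|y(t)|$. Whatever the weight of $I$, we conclude that

$$|y(t)-y(s)|^2\le12(2Ma_I+b_I/M+z_I^2).$$

Sum over the partition and use $\sum_Iz_I^2\le[\zeta]^2$. ∎

Now fix any finite section of the iteration and renumber its steps as $0,\dots,N-1$. A batch cut by an end of the section is replaced by its part inside the section. Condition (S) then holds with $3p$ in place of $p$. Put

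$$\Delta_\alpha^2=\sum_{t:\,\alpha\in S_t}\delta_{t,\alpha}^2,\qquad \mathcal D=\sum_\alpha\Delta_\alpha^2,\qquad \mathcal R=\sum_t\sum_{\alpha\in S_t}r_\alpha(t)^2.$$

Let $t(\alpha,n)$ be the step at which the $n$th batch of $\alpha$ begins, or $\infty$ if there is no such batch. By (S), for nodes of the same level,

$$t(\alpha,\cdot)\text{ and }t(\beta,\cdot)\text{ are }m\text{-interlaced with }m=\lceil3p(1+\rho(\alpha,\beta))\rceil. \tag{3.5}$$

Each $\lambda\in\Lambda$ receives its own clock. Put

$$w_\lambda(t)=4^{|\lambda|-j}\quad\text{if }t=t(\lambda^j,n)\text{ for some }j\ge|\lambda|\text{ and some }n,$$

and $w_\lambda(t)=0$ otherwise. This is well defined because a step involves only one level.

For an integer $L\ge1$, to be fixed later, define

$$\xi_\lambda=\sum_\mu H^L_{\lambda\mu}x_\mu,\qquad v_\lambda=\sum_\mu F^L_{\lambda\mu}\psi_\mu,\qquad y_\lambda(t)=a(E^t,v_\lambda).$$

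Since $H=FA$, the quantities $\xi_\lambda(E^t)$ and $y_\lambda(t)$ agree up to truncation errors. We shall show that, on the clock $w_\lambda$, the first moves slowly and the second is small on average.

Let $k=|\lambda|$. By Lemma 3.2, $\xi_\lambda$ vanishes on $V_j$ for $j<k$, and $v_\lambda\in V_k$. Each is a combination, with bounded coefficients, of at most $C_L$ terms with $D(\lambda,\mu)\le C_L$. Thus (A4) and at most $L$ applications of the refinement relation in (A1) give

$$|\xi_\lambda(\phi_\alpha)|\le C_L2^{-(|\alpha|-k)(d/2+1)}e^{-c\rho(\lambda,\alpha)}\qquad(|\alpha|\ge k), \tag{3.6}$$

$$v_\lambda=\sum_{\beta\in\mathcal N_k}c_{\lambda\beta}\phi_\beta,\qquad |c_{\lambda\beta}|\le C_Le^{-c_L\rho(\lambda,\beta)}. \tag{3.7}$$

The matrices $|H^L|$ and $|F^L|$ are bounded and connect levels at most $L$ apart. By (A3) and (3.2), for $v\in V$ and every functional $\ell$ on $V_l$,

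$$\sum_\lambda4^{-|\lambda|}\xi_\lambda(v)^2\le C_L\|v\|^2,\qquad \sum_{|\lambda|\le l}4^{|\lambda|-l}\ell(v_\lambda)^2\le C_L\sum_{\beta\in\mathcal N_l}\ell(\phi_\beta)^2. \tag{3.8}$$

**Lemma 3.5** *We can write $\xi_\lambda(E^t)=\sigma_\lambda(t)+Z_\lambda(t)$, where $\sigma_\lambda$ changes only at steps with $w_\lambda(t)>0$, and*

$$\sum_{\lambda,t}\frac{|\sigma_\lambda(t+1)-\sigma_\lambda(t)|^2}{w_\lambda(t)}\le C_Lq\mathcal D,\qquad [Z]^2\le C_Lpq\mathcal D.$$

*Proof.* For $1\le i\le q$, let $t_i(\alpha,n)$ and $\delta_{\alpha,n,i}$ be the step and the increment of the $i$th relaxation in the $n$th batch of $\alpha$. If there is no such relaxation, put $t_i(\alpha,n)=t(\alpha,n)$ and $\delta_{\alpha,n,i}=0$. Collect the $n$th batches of level $j$, whenever they occur, into

$$d_{j,n}=\sum_{\alpha\in\mathcal N_j}\sum_i\delta_{\alpha,n,i}\phi_\alpha,$$

and define

$$\sigma_\lambda(t)=\xi_\lambda(E^0)-\sum_{j\ge|\lambda|}\sum_n1_{\{t(\lambda^j,n)<t\}}\,\xi_\lambda(d_{j,n}).$$

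By (3.8) and (A1), the first sum in the lemma is at most

$$\sum_{j,n}\sum_{|\lambda|\le j}4^{j-|\lambda|}\xi_\lambda(d_{j,n})^2\le C_L\sum_{j,n}4^j\|d_{j,n}\|^2\le C_Lq\mathcal D.$$

The remainder is

$$Z_\lambda(t)=\sum_{j\ge|\lambda|}\sum_{\alpha\in\mathcal N_j}\xi_\lambda(\phi_\alpha)\sum_{i,n}\delta_{\alpha,n,i}\big(1_{\{t(\lambda^j,n)<t\}}-1_{\{t_i(\alpha,n)<t\}}\big).$$

We have $t(\alpha,n)\le t_i(\alpha,n)\le t(\alpha,n+1)$. By (3.5), the sequences $t_i(\alpha,\cdot)$ and $t(\lambda^j,\cdot)$ are therefore $m$-interlaced with $m\le Cp\,2^{j-|\lambda|}(1+\rho(\lambda,\alpha))$. Lemma 3.3 and the Cauchy–Schwarz inequality in $i$ yield

$$[Z_\lambda]\le C\sqrt{pq}\sum_\alpha U_{\alpha\lambda}\Delta_\alpha,\qquad U_{\alpha\lambda}=2^{(|\alpha|-|\lambda|)/2}(1+\rho(\lambda,\alpha))^{1/2}|\xi_\lambda(\phi_\alpha)|.$$

For small $\varepsilon$, (3.1) and (3.6) give

$$\sum_{\alpha\in\mathcal N_j}e^{4\varepsilon\rho(\lambda,\alpha)}U_{\alpha\lambda}^2\le C_L2^{|\lambda|-j}\qquad(j\ge|\lambda|).$$

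Lemma 3.1 shows that $\|U\|_2\le C_L$, which proves the second bound. ∎

**Lemma 3.6** *We have*

$$\sum_{\lambda,t}w_\lambda(t)y_\lambda(t)^2\le C_L\big(\mathcal R+p[r]^2+p\|E^0\|_A^2\big).$$

*Proof.* Put $E^\infty=0$ and $X_l=\sum_{\beta\in\mathcal N_l}[r_\beta]_+^2$. By (3.3),

$$\sum_lX_l\le C([r]^2+\|E^0\|_A^2). \tag{3.9}$$

Fix $j$, and let $\mathcal R_j$ be the part of $\mathcal R$ coming from level $j$. The residuals of that level are sampled at different times. We pass to common times one level after another. For $l\le j$, define a functional on $V_l$ by

$$\ell_{l,n}(\phi_\beta)=r_\beta(t(\beta^j,n)),\qquad\beta\in\mathcal N_l.$$

Put $\chi_{j,n}=\ell_{j,n}$, and put $\chi_{l,n}=\ell_{l,n}-\ell_{l+1,n}$ on $V_l$ for $l<j$. In the latter case,

$$\chi_{l,n}(\phi_\beta)=\sum_{\alpha\in\mathcal N_{l+1}}\pi_{\beta\alpha}\big(r_\alpha(t(\beta^j,n))-r_\alpha(t(\alpha^j,n))\big).$$

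The matrix $\pi$ has boundedly many nonzero entries in each row and column, and for them $\rho(\alpha^j,\beta^j)\le C2^{j-l}$. The definition of $\mathcal R_j$, (3.5) and Lemma 3.3 give

$$\sum_n\sum_{\beta\in\mathcal N_l}\chi_{l,n}(\phi_\beta)^2\le\begin{cases}\mathcal R_j,&l=j,\\ Cp\,2^{j-l}X_{l+1},&l<j.\end{cases} \tag{3.10}$$

For $k=|\lambda|\le j$, telescoping and (3.7) give

$$y_\lambda(t(\lambda^j,n))=h_{\lambda,n}+\sum_{l=k}^j\chi_{l,n}(v_\lambda), \tag{3.11}$$

where

$$h_{\lambda,n}=\sum_{\beta\in\mathcal N_k}c_{\lambda\beta}\big(r_\beta(t(\lambda^j,n))-r_\beta(t(\beta^j,n))\big).$$

By (3.5) and Lemma 3.3 again,

$$\Big(\sum_nh_{\lambda,n}^2\Big)^{1/2}\le C(p\,2^{j-k})^{1/2}\sum_{\beta\in\mathcal N_k}|c_{\lambda\beta}|(1+\rho(\lambda,\beta))^{1/2}[r_\beta]_+.$$

The matrix in the last sum has row and column sums at most $C_L$, by (3.1) and (3.7). Hence

$$\sum_{|\lambda|=k}\sum_nh_{\lambda,n}^2\le C_Lp\,2^{j-k}X_k. \tag{3.12}$$

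Take the $\ell^2$ norm of (3.11) over $(\lambda,n)$ with weights $4^{|\lambda|-j}$. By (3.8), the squared norm of the term with $\chi_{l,n}$ is at most $C_L4^{l-j}$ times the left side of (3.10). The gain $4^{l-j}$ outweighs the loss $2^{j-l}$ caused by the differing counts. Together with (3.12), the triangle inequality gives

$$\Big(\sum_{|\lambda|\le j}4^{|\lambda|-j}\sum_ny_\lambda(t(\lambda^j,n))^2\Big)^{1/2}\le C_L\Big(\mathcal R_j^{1/2}+\sum_{l\le j}(p\,2^{l-j}X_l)^{1/2}\Big).$$

Square and sum over $j$. Young's convolution inequality and (3.9) complete the proof. ∎

**Lemma 3.7** *On every finite section, and for every $0<\eta\le1$,*

$$[r]^2=\sum_{\alpha\in\mathcal N}[r_\alpha]^2\le\frac{Cpq}{\eta}\,\mathcal D+\eta\big(\mathcal R+\|E^0\|_A^2\big). \tag{3.13}$$

*Proof.* Let $x(t)$ be the coordinate vector of $E^t$. Then $y=F^LAx$, and

$$x=H^{-1}y+H^{-1}(F-F^L)Ax,\qquad y=H^Lx+(H-H^L)x-(F-F^L)Ax.$$

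Lemma 3.2, fact (c) and (3.4) show that

$$[x]\le C[y]+Ce^{-\varepsilon L}[x],\qquad [y-H^Lx]\le Ce^{-\varepsilon L}[x],$$

with constants independent of $L$. By Lemma 3.5, $y=\sigma+\zeta$ with $\zeta=Z+(y-H^Lx)$. Apply Lemma 3.4 to each $y_\lambda$ with the clock $w_\lambda$ and $M=\kappa p$, where $\kappa\ge1$. Summing over $\lambda$ and using Lemmas 3.5 and 3.6, we obtain

$$[x]^2\le C_L\Big(\kappa pq\mathcal D+\frac1\kappa\big(\mathcal R+[r]^2+\|E^0\|_A^2\big)\Big)+Ce^{-2\varepsilon L}[x]^2.$$

Fix $L$ so large that the last term is at most $\frac12[x]^2$. Since $r=G\Psi x$, Lemma 3.1 and (3.4) give $[r]\le C[x]$. Thus, for some constant $C_1\ge1$,

$$[r]^2\le C_1\kappa pq\mathcal D+\frac{C_1}{\kappa}\big(\mathcal R+[r]^2+\|E^0\|_A^2\big).$$

The choice $\kappa=2C_1/\eta$ proves (3.13). ∎

So far we have used neither (R) nor (D). We now return to the original numbering of the steps.

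**Theorem 3.8** *Assume (A1)–(A4), (R) and (S). Let Algorithm M use current residuals and $\theta=1$. If every node is relaxed in the section $T\le t<T'$, then*

$$\|E^{T'}\|_A^2\le\Big(1-\frac c{pq}\Big)\|E^T\|_A^2.$$

*Proof.* On this section, (R) gives

$$\mathcal D\le b^2\mathcal R,\qquad \|E^T\|_A^2-\|E^{T'}\|_A^2\ge b^{-1}\mathcal R.$$

If $\alpha$ is relaxed at step $t$, then $|r_\alpha(T)|\le|r_\alpha(t)|+[r_\alpha]$. Hence (3.3) gives $\|E^T\|_A^2\le C(\mathcal R+[r]^2)$. Insert (3.13) with a small fixed $\eta$. It follows that $\|E^T\|_A^2\le Cpq\mathcal R$, which proves the theorem. ∎

**Theorem 3.9** *Assume (A1)–(A4), (R), (S) and (D). There is a constant $c_0\in(0,1]$ such that the following holds whenever $0<\theta\le c_0/\sqrt{pq}$. If $0=T_0<T_1<\cdots$ divides the iteration into rounds, then*

$$\|E^t\|_A\le Ce^{-c\theta n}\|E^0\|_A\qquad\text{for all }t\ge T_n.$$

*The constants $c_0,c,C$ depend only on $d$, $b$ and the constants in (A1)–(A4).*

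*Proof.* Let $\theta\le\eta/\sqrt{pq}$, where $\eta$ will be a small constant. Call a relaxation $(t,\alpha)$ *pending at $T$* if $s_{t,\alpha}<T\le t$. By (D), only the first relaxation of a node from step $T$ onward can be pending. Let $W(T)$ be the sum of $g_{t,\alpha}^2$ over the relaxations pending at $T$, and put

$$\Gamma(T,T')=\sum_{T\le t<T'}|g_t|^2.$$

Fix a section $[T,T')$ and abbreviate these quantities by $W$ and $\Gamma$. By (R), $\mathcal D\le b^2\theta^2\Gamma$. Put $\epsilon_{t,\alpha}=r_\alpha(t)-g_{t,\alpha}$. Let $\mathcal E$ be the sum of $\epsilon_{t,\alpha}^2$ over the section, and let $\mathcal E_0$ be the part coming from relaxations not pending at $T$.

*The error caused by delays.* For a fixed node $\alpha$, the intervals $[s_{t,\alpha},t]$ of its nonpending relaxations are disjoint and lie in the section. By (D) and Minkowski's inequality, the square root of its contribution to $\mathcal E_0$ is at most

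$$[r_\alpha]+\sqrt q\sum_\beta|G_{\alpha\beta}|\Delta_\beta.$$

For a pending relaxation we use $|\epsilon_{t,\alpha}|\le|g_{t,\alpha}|+|r_\alpha(T)|+[r_\alpha]$. Lemma 3.1 and (3.3) give

$$\mathcal E_0\le2[r]^2+Cq\theta^2\Gamma,\qquad \mathcal E\le\mathcal E_0+C\big([r]^2+W+\|E^T\|_A^2\big).$$

Since $\mathcal R\le2\Gamma+2\mathcal E$ and $pq\theta^2\le\eta^2$, Lemma 3.7 yields

$$[r]^2\le C\eta\big(\Gamma+[r]^2+W+\|E^T\|_A^2\big).$$

For small $\eta$ we conclude that

$$[r]^2+\mathcal E_0\le C\eta\big(\Gamma+W+\|E^T\|_A^2\big),\qquad \mathcal E\le C\eta\Gamma+C\big(W+\|E^T\|_A^2\big). \tag{3.14}$$

*Stability.* Expanding the energy and using (R) and $\theta\le1$, we find

$$\begin{aligned}\|E^{t+1}\|_A^2&\le\|E^t\|_A^2-\frac\theta b|g_t|^2+2\theta b|g_t||\epsilon_t|\\&\le\|E^t\|_A^2-\frac\theta{2b}|g_t|^2+2\theta b^3|\epsilon_t|^2.\end{aligned}$$

Sum over the section and insert (3.14). For small $\eta$, every section satisfies

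$$\|E^{T'}\|_A^2+\theta\,\Gamma(T,T')\le C\big(\|E^T\|_A^2+\theta W(T)\big). \tag{3.15}$$

*Progress in a round.* Suppose the section is a round. Then all relaxations pending at $T$ lie in it, so $W\le\Gamma$. Each node also has a nonpending relaxation, for which

$$|r_\alpha(T)|\le|g_{t,\alpha}|+|\epsilon_{t,\alpha}|+[r_\alpha].$$

By (3.3) and (3.14),

$$\|E^T\|_A^2\le C(\Gamma+\mathcal E_0+[r]^2)\le C\Gamma+C\eta\|E^T\|_A^2.$$

Fix $c_0=\eta$ small enough for this and the two preceding absorptions. Then every round satisfies

$$\|E^T\|_A^2+\theta W(T)\le C\,\Gamma(T,T'). \tag{3.16}$$

*The rate.* Put $\Phi_n=\|E^{T_n}\|_A^2+\theta W(T_n)$, so that $\Phi_0=\|E^0\|_A^2$. Letting $T'\to\infty$ in (3.15) gives $\theta\,\Gamma(T_n,\infty)\le C\Phi_n$. For $m\ge n$ we have $W(T_m)\le\Gamma(T_n,\infty)$. Thus (3.15) and (3.16) imply

$$\Phi_m\le C\Phi_n\quad(m\ge n),\qquad \sum_{m\ge n}\Phi_m\le C\,\Gamma(T_n,\infty)\le\frac C\theta\Phi_n.$$

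Consequently,

$$(i+1)\Phi_{n+i}\le C\sum_{m=n}^{n+i}\Phi_m\le\frac{C_2}\theta\Phi_n.$$

So $\Phi_n$ is at least halved after every $\lceil2C_2/\theta\rceil$ rounds. Finally, (3.15) gives $\|E^t\|_A^2\le C\Phi_n$ for $t\ge T_n$. The theorem follows. ∎

## 4 An Application

Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded polyhedral Lipschitz domain. On $H_0^1(\Omega)^\nu$ consider

$$a(u,v)=\int_\Omega\mathsf a(z)\nabla u:\nabla v\,dz. \tag{4.1}$$

We assume that this form is symmetric and coercive, and that the tensor $\mathsf a$ is Lipschitz on each element of a simplicial mesh $\mathcal T_0$ with at least one interior vertex. Scalar diffusion and linear elasticity are examples. We need neither a maximum principle nor $H^2$ regularity.

Let $\mathcal T_1,\dots,\mathcal T_J$ arise by regular refinement, so that the meshes are nested, shape regular and quasi-uniform, with mesh sizes $h_j\simeq2^{-j}$. Let $V_j$ consist of the continuous piecewise linear $\mathbb R^\nu$-valued functions on $\mathcal T_j$ that vanish on $\partial\Omega$. We take $(\cdot,\cdot)$ to be the $L^2$ inner product. A node of level $j$ is an interior vertex together with a component, and $\phi_\alpha$ is its hat function normalized in energy.

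Let $Q_k$ be the $L^2$ projection onto $V_k$, with $Q_{-1}=0$. We use the standard norm equivalence [3], [13], applied to each component:

$$\|v\|_{H^1(\Omega)}^2\simeq\sum_{k=0}^J4^k\|(Q_k-Q_{k-1})v\|^2,\qquad v\in V_J. \tag{4.2}$$

Its constants are independent of $J$.

**Lemma 4.1** *These spaces satisfy (A1)–(A4), with constants independent of $J$.*

*Proof.* A function $\phi_\alpha$ of level $j$ has a support of diameter at most $C2^{-j}$, and

$$\|\phi_\alpha\|_\infty\simeq2^{j(d/2-1)},\qquad \|\nabla\phi_\alpha\|_\infty\le C2^{jd/2}.$$

Let $\alpha^j$ have the same vertex and component as $\alpha$. Then (A1) follows by the usual scaling argument.

For (A2), let $|\alpha|=k\le l=|\beta|$. Only pairs with intersecting supports contribute, and they satisfy $|G_{\alpha\beta}|\le C2^{-(l-k)d/2}$. For fixed $\alpha$ there are at most $C2^{(l-k)d}$ such nodes $\beta$. All but $C2^{(l-k)(d-1)}$ of them have their support in a single element of $\mathcal T_k$. On that element $\nabla\phi_\alpha$ is constant. Since $\int\nabla\phi_\beta=0$, we may then subtract a constant from $\mathsf a$ and gain a factor $C2^{-l}$. Hence

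$$\sum_{\beta\in\mathcal N_l}G_{\alpha\beta}^2\le C(2^{k-l}+4^{-l})\le C2^{k-l}.$$

For (A3) we use the stabilized hierarchical basis of [17], with exact projections. Let $\Lambda$ contain $\mathcal N_0$ and, on each level $k\ge1$, the nodes at the new vertices. Put

$$\psi_\lambda=(I-Q_{k-1})\phi_\lambda,\qquad k=|\lambda|.$$

Let $I_k$ be nodal interpolation onto $V_k$, with $I_{-1}=0$. The maps $I-Q_{k-1}$ and $I-I_{k-1}$ are uniformly $L^2$-bounded on $V_k$. They are mutually inverse between $\operatorname{span}\{\phi_\lambda:\lambda\in\Lambda,\ |\lambda|=k\}$ and $(Q_k-Q_{k-1})V$. It follows that

$$\sum_{|\lambda|=k}x_\lambda(v)\phi_\lambda=(I-I_{k-1})Q_kv,\qquad \|(Q_k-Q_{k-1})v\|^2\simeq4^{-k}\sum_{|\lambda|=k}x_\lambda(v)^2. \tag{4.3}$$

Orthogonality and (4.2) now give (A3).

The scaled mass matrix $4^k((\phi_\beta,\phi_{\beta'}))$ of level $k$ has its spectrum in $[c,C]$, and its entries vanish for $\rho>C$. A Neumann series shows that the entries of its inverse are at most $Ce^{-c\rho}$ in modulus. For $|\alpha|=j\ge k=|\beta|$,

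$$4^k|(\phi_\alpha,\phi_\beta)|\le C2^{-(j-k)(d/2+1)},$$

and this product vanishes for $\rho(\alpha,\beta)>C$. The coefficient of $\phi_\beta$ in $Q_k\phi_\alpha$ is therefore bounded by

$$C2^{-(j-k)(d/2+1)}e^{-c\rho(\alpha,\beta)}.$$

Applied to $Q_{|\lambda|-1}\phi_\lambda$, this bound and the refinement relation give the first part of (A4). The second part follows from (4.3), because each coefficient of $(I-I_{k-1})v$ is a bounded combination of nearby coefficients of $v\in V_k$. ∎

Here are two ways to obtain (S) without any global barrier.

**Handshakes.** Call two nodes of level $j$ neighbours if their distance is at most $C_02^{-j}$. Any two points of $\Omega$ are joined inside $\Omega$ by a path of length comparable to their distance, and every point is within $C2^{-j}$ of an interior vertex. For a sufficiently large fixed $C_0$, any two nodes $\alpha,\beta$ of one level are therefore joined by a chain of at most $C(1+\rho(\alpha,\beta))$ neighbours. If no node is ever more than $p_0\ge1$ relaxations ahead of a neighbour, then (S) holds with $q=1$ and $p\le Cp_0$.

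**Free running.** Suppose that each node of level $j$ is first relaxed at a real time in $(0,\tau_j]$, and thereafter at intervals between $\tau_j/q$ and $\tau_j$. The numbers $\tau_j>0$ are arbitrary. Take as batches the relaxations in the time slots $((n-1)\tau_j,n\tau_j]$. Then (S) holds with $p=1$, although no node waits for another. Consecutive periods of length $2\max_j\tau_j$ are rounds.

Lemma 4.1 and Theorems 3.8 and 3.9 give the final result.

**Theorem 4.2** *Apply Algorithm M to the finite element problem (2.1), (4.1) under the assumptions of this section. Suppose that (R) and (S) hold.*

*(i) With current residuals and $\theta=1$, every section in which all nodes are relaxed multiplies the squared energy error by at most $1-c/(pq)$.*

*(ii) With any delays satisfying (D), and $0<\theta\le c_0/\sqrt{pq}$, every iterate after the first $n$ rounds satisfies*

$$\|u-u^t\|_A\le Ce^{-c\theta n}\|u-u^0\|_A.$$

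*In the free running case, the error at real time $s$ is then at most $C\exp(-c\theta s/\max_j\tau_j)\,\|u-u^0\|_A$.*

*The constants $c_0,c,C$ depend only on $\Omega$, the form $a$, the initial mesh, the shape regularity of the meshes, and $b$. They are independent of $J$, $p$, $q$, the order of the relaxations, the relative speeds of the levels, and the delays.*

These estimates measure progress per round. They do not bound the arithmetic work in a round, since a fast level may perform arbitrarily many relaxations during it.
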